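\documentclass[reqno,10pt]{amsart}
\usepackage[a4paper,left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
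\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\adj}{adj}

\title[Prescribing jumps in TV denoising]{Prescribing the jump set and jump amplitudes in multidimensional TV denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q20, 26B30, 94A08, 68U10}
\keywords{total variation, denoising, jump set, regularization parameter, scale space, taut string, calibration}

\begin{document}

\begin{abstract}
In total variation denoising of a scalar signal on an interval, or of a radial image, the jump set can only shrink as the regularization parameter grows. Jalalzai asked whether this holds for general images. We show that it fails in every dimension $n\geq2$, and that the edges can in fact be made to follow an almost arbitrary script. Fix finitely many smooth closed contours in general position and a threshold $\alpha_0>0$, and assign to each contour a jump amplitude depending on the parameter. We determine exactly when a single image has solutions which, for all $\alpha\geq\alpha_0$, equal the corresponding piecewise constant function near the contours and have no other discontinuity. There are only three conditions: the amplitudes are differences of convex functions and eventually vanish, they do not change sign, and crossing contours have amplitudes with disjoint supports. In particular, the set of scales at which an edge is present can be any bounded open set. The construction works for every anisotropy. We also show that the jumps of a one-dimensional signal with values in $\R^2$ can be prescribed freely at finitely many scales.
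\end{abstract}
\maketitle

\section{Introduction}

Total variation (TV) denoising, introduced by Rudin, Osher and Fatemi \cite{ROF}, owes its success to the fact that its solutions may be discontinuous, so that the edges of an image survive the removal of noise. For a fixed value of the regularization parameter $\alpha$, these discontinuities are well understood. Caselles, Chambolle and Novaga \cite{CCN} proved that, for a bounded datum of bounded variation, the solution jumps only where the datum does. See \cite{Val,CL} for extensions and for estimates on the amplitudes.

Much less is known about the dependence on $\alpha$. It is natural to read $\alpha$ as a scale, and to expect that increasing it erases edges one after another, never to bring one back. This is correct for scalar signals on an interval. There the solution is the TV flow at time $\alpha$ \cite{BCNO}, and Cristoferi, Ferreira, Fonseca and Iglesias \cite{CFFI} used the taut string formulation to prove that the jump set and the jump amplitudes are nonincreasing in $\alpha$, even for a class of data of unbounded variation. Jump sets also decrease for radial images \cite{Jal2}, and along the TV flow in any dimension \cite{CCN,CJN}.

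For general images the solution is no longer given by the flow \cite{Jal2}. Whether its jump set decreases with $\alpha$ was stated as an open problem by Jalalzai \cite[Section~6]{Jal1}. The closest result we know of is an example of Kirisits, Scherzer and Setterqvist \cite{KSS}, in which monotonicity fails for the total variation on a finite graph. Problems on graphs describe the $\ell^1$-anisotropic model for pixelated data (see \cite{LMM}), but there is no such reduction for the isotropic model.

In this work we answer Jalalzai's question in the negative. More importantly, we determine which evolutions of a piecewise constant image, or cartoon, do occur. Throughout, $\Omega\subset\R^n$ is a bounded connected open set with Lipschitz boundary, and $n\geq2$.

\begin{problem}[ROF]\label{prob:rof}
Given $f\in L^2(\Omega)$ and $\alpha>0$, find the unique minimizer $u_\alpha$, among all $u\in BV(\Omega)\cap L^2(\Omega)$, of
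\[
\frac12\|u-f\|_{L^2(\Omega)}^2+\alpha\, TV(u).
\]
\end{problem}

Let $E_1,\dots,E_N\Subset\Omega$ be nonempty open sets of class $C^2$. We call $\Gamma_j:=\partial E_j$ the \emph{contours}, write $\nu_j$ for their inner unit normals, and set $\Gamma:=\bigcup_j\Gamma_j$. The contours may be disconnected, nested, or cross each other. We assume only that they are in \emph{general position}: at every $x\in\Gamma$, the normals of the contours through $x$ are linearly independent.

\begin{definition}\label{def:real}
Let $\alpha_0>0$ and $a_1,\dots,a_N\colon[\alpha_0,+\infty)\to\R$. The family of cartoons
\begin{equation}\label{eq:w}
w_\alpha:=\sum_{j=1}^N a_j(\alpha)\1_{E_j},\qquad\alpha\geq\alpha_0,
\end{equation}
is \emph{realizable} if there are $f\in BV(\Omega)\cap L^\infty(\Omega)$ and a compact set $S\subset\Omega\setminus\Gamma$ such that, for every $\alpha\geq\alpha_0$, the difference $u_\alpha-w_\alpha$ is a Lipschitz function supported in $S$.
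\end{definition}

Thus a single datum $f$ must produce exactly the prescribed jumps, and no others, for a whole half-line of parameters. Our main result is the following characterization.

\begin{theorem}\label{thm:main}
The family \eqref{eq:w} is realizable if and only if the following conditions hold:
\begin{itemize}
\item[(C1)] each $a_j$ is Lipschitz, has a derivative of bounded variation, and vanishes for large $\alpha$;
\item[(C2)] no $a_j$ takes both positive and negative values;
\item[(C3)] if $i\neq j$ and $\Gamma_i\cap\Gamma_j\neq\emptyset$, then $\supp a_i\cap\supp a_j=\emptyset$.
\end{itemize}
In this case $f$ can be taken with compact support in $\Omega$, and $S$ with arbitrarily small Lebesgue measure. Moreover, for every $\alpha\geq\alpha_0$ the jump set of the solution is
\[
J_{u_\alpha}=\bigcup\{\Gamma_j: a_j(\alpha)\neq0\},
\]
and its jump across each of these contours is $a_j(\alpha)$.
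\end{theorem}

None of the three conditions is a monotonicity condition. We single out some consequences. We say that $u$ is \emph{discontinuous at $x$} if its essential oscillation on $B(x,r)$ does not tend to zero with $r$.

\begin{corollary}\label{cor:main}
Let $\alpha_0>0$. The following hold, with $f\in BV(\Omega)\cap L^\infty(\Omega)$.
\begin{enumerate}
\item For any contours $\Gamma_1,\dots,\Gamma_N$ in general position and any $0<\alpha_1<\dots<\alpha_N$, there is $f$ such that $J_{u_{\alpha_j}}=\Gamma_j$ for every $j$.
\item Let $x_1,\dots,x_N\in\Omega$ be distinct, and let $O_1,\dots,O_N\subset[\alpha_0,+\infty)$. There is $f$ such that
\[
O_j=\{\alpha\geq\alpha_0: u_\alpha\text{ is discontinuous at }x_j\}\quad\text{for every }j
\]
if and only if each $O_j$ is bounded and relatively open in $[\alpha_0,+\infty)$.
\item Every nonempty compact subset of $\overline\Omega\times[\alpha_0,+\infty)$ is a limit, in Hausdorff distance, of sets of the form $\{(x,\alpha):\alpha\geq\alpha_0,\ x\in J_{u_\alpha}\}$.
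\end{enumerate}
\end{corollary}

For instance, a solution can be Lipschitz for one value of $\alpha$ and discontinuous for a larger one. An edge can vanish and return infinitely often, and the scales in an interval at which it is absent can form a Cantor set of positive measure.

No choice of anisotropy restores monotonicity. Given a norm $\phi$ on $\R^n$, let $TV_\phi$ be the associated total variation, and let $K$ be the closed unit ball of the dual norm, that is, the Wulff shape.

\begin{theorem}\label{thm:aniso}
Let $\phi$ be any norm, and let $E_1,\dots,E_N\Subset\Omega$ be dilated and translated copies of the interior of $K$ with pairwise disjoint boundaries. If \emph{(C1)} and \emph{(C2)} hold, then \eqref{eq:w} is realizable for Problem~\ref{prob:rof} with $TV_\phi$ in place of $TV$.
\end{theorem}

It was suggested in \cite{CFFI} that the one-dimensional theorem might extend to signals with values in $\R^m$. For the Euclidean total variation we find again that jumps at different scales are unrelated.

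\begin{theorem}\label{thm:vector}
Let $m\geq2$, $0<x_1<\dots<x_M<1$, $0<\alpha_1<\dots<\alpha_N$, and let $a_{jk}\geq0$ be arbitrary. There is a piecewise Lipschitz $f\colon(0,1)\to\R^m$ such that, for every $k$, the minimizer of $\frac12\|u-f\|^2_{L^2}+\alpha_k|Du|(0,1)$ is continuous outside $\{x_1,\dots,x_M\}$, and its jump at $x_j$ has Euclidean norm $a_{jk}$.
\end{theorem}

Hence, for the Euclidean total variation, the scalar one-dimensional setting of \cite{CFFI} is the only one in which jump sets are nested for all data.

\begin{remark}
The threshold $\alpha_0$ is arbitrary, but it cannot be dropped. If the requirement of Definition~\ref{def:real} held for all $\alpha>0$, the convergence $u_\alpha\to f$ as $\alpha\to0$ would force $f$ to jump by $a_j(0^+)$ across $\Gamma_j$, and \eqref{eq:CL} below would give $|a_j|\leq|a_j(0^+)|$. The set $S$ cannot be dropped either, because $TV(u_\alpha)$ is nonincreasing in $\alpha$. We make no claim about $\alpha<\alpha_0$, or about amplitudes that vary along a connected contour.
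\end{remark}

\begin{remark}
The problem is invariant under $(f,\alpha,u)\mapsto(\lambda f+c,\lambda\alpha,\lambda u+c)$ for $\lambda>0$, so our data can be normalized to take values in $[0,1]$. The oscillations of the amplitudes are also stable, since the solution map is nonexpansive in $L^\infty$. Finally, the boundary of $\Omega$ plays no role: all the objects we construct have compact support, and they solve the problem in $\R^n$ as well.
\end{remark}

\subsection{Strategy of the proof}

A function $u$ solves Problem~\ref{prob:rof} if $f=u-\Div z$ for a vector field $z$ with $|z|\leq\alpha$ that calibrates $u$ (Lemma~\ref{lem:cert}). It is easy to calibrate each $w_\alpha$ separately. The difficulty is that the resulting $f$ must not depend on $\alpha$.

We remove this dependence by means of many small bumps. The effect of a bump on the surrounding plateau is governed by the mass it retains at scale $\alpha$. In Section~\ref{sect:TS} we solve an inverse taut string problem, which shows that the profile of the bump can be designed so that this mass is a prescribed convex function of $\alpha$, close to a reference one. The profile is a Legendre-type transform of that function, like the $c$-transforms of optimal transport. A bright bump and a dark bump together then store a difference of convex functions. This is where (C1) enters.

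Section~\ref{sect:suff} proves sufficiency. We first construct calibrations for which $w_\alpha-\Div z$ is independent of $\alpha$ near the contours, and which satisfy the constraint strictly away from them (Proposition~\ref{prop:near}). We then cover the region where a dependence on $\alpha$ remains by a fine grid. In each cube we divert the field around a small ball and insert a pair of bumps that cancels the mean of the error. The rest of the error is the divergence of a small field, so it can be removed exactly. The use of many small inclusions with a finite total effect is in the spirit of \cite{CM}, and the change of variables that diverts the field is borrowed from cloaking \cite{GLU}.

Section~\ref{sect:nec} proves necessity and Corollary~\ref{cor:main}. Section~\ref{sect:vec}, which is independent of the others, reduces Theorem~\ref{thm:vector} to steering finitely many pendulums with one control.

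\subsection{Notation and preliminaries}

We refer to \cite{AFP} for functions of bounded variation, and write $|A|$ for the Lebesgue measure of $A$. Given a norm $\phi$, we denote its dual norm by $\phi^\circ$, and set $K:=\{\phi^\circ\leq1\}$ and
\[
TV_\phi(u):=\sup\Big\{\int_\Omega u\Div\psi\dd x:\ \psi\in C^1_c(\Omega;\R^n),\ \phi^\circ(\psi)\leq1\Big\}.
\]
The Euclidean norm gives $TV$, and $\Per(E):=TV(\1_E)$. We have $TV_\phi(v)=\int_\Omega\phi(\nabla v)$ for Lipschitz functions $v$, and $TV_\phi(\1_E)=\int_{\partial E}\phi(\nu)\dd\Hcal^{n-1}$ for Lipschitz sets $E\Subset\Omega$. Wherever $\phi^\circ$ is differentiable,
\begin{equation}\label{eq:dual}
\phi(\nabla\phi^\circ(x))=1,\qquad x\cdot\nabla\phi^\circ(x)=\phi^\circ(x).
\end{equation}
Let $\Xcal$ be the space of compactly supported $z\in L^\infty(\R^n;\R^n)$ whose distributional divergence is in $L^\infty(\R^n)$. Pointwise statements about measurable functions are meant almost everywhere. We will use the following standard optimality criterion.

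\begin{lemma}\label{lem:cert}
Let $u\in BV(\Omega)\cap L^2(\Omega)$, and let $z\in\Xcal$ have support in $\Omega$ and satisfy
\[
\phi^\circ(z)\leq\alpha,\qquad-\int_\Omega u\Div z\dd x\geq\alpha\, TV_\phi(u).
\]
Then $u$ solves Problem~\ref{prob:rof}, with $TV_\phi$ in place of $TV$, for the datum $f=u-\Div z$.
\end{lemma}

\begin{proof}
Let $v\in BV(\Omega)\cap L^2(\Omega)$. Mollifying $z$ gives $\alpha TV_\phi(v)\geq-\int v\Div z$. By convexity, $\frac12\|v-f\|_{L^2}^2\geq\frac12\|u-f\|_{L^2}^2+\int(v-u)\Div z$. It suffices to add the two inequalities.
\end{proof}

For $b>0$, let $\Dcal_b$ be the space of Lipschitz functions $c\colon[0,+\infty)\to\R$ that vanish on $[b,+\infty)$ and whose second derivative $c''$ is a finite measure on $(0,+\infty)$. For such $c$, put
\[
\Lambda_c(\alpha):=\int_{(0,b]}(s-\alpha)_+\dd|c''|(s).
\]
Then $\Lambda_c\in\Dcal_b$ and $\Lambda_c''=|c''|$, so that
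\begin{equation}\label{eq:control}
\Lambda_c+\theta c\ \text{ is convex for every }\theta\in[-1,1].
\end{equation}

\section{An inverse taut string problem}\label{sect:TS}

For radial data, the ROF problem becomes a taut string problem in the variable $t=|x|^n$, with a tube whose width is proportional to
\[
\omega(t):=n\,t^{1-1/n};
\]
compare \cite{Gra,Jal2}. In the next lemma, $g$ is the datum, $c(\alpha)$ is the height of the plateau, $v_\alpha$ is the bump standing on it, and $q_\alpha$ is the flux. The point is that $g$ is independent of $\alpha$, while the height of the plateau and the mass of the bump are both prescribed.

\begin{lemma}\label{lem:string}
Let $0<\alpha_0<b$ and $\delta>0$. There exist $\eps_0>0$ and a function $m_0\colon[\alpha_0,+\infty)\to[0,+\infty)$ with the following property. Let $c,\mu\in\Dcal_b$ be $\eps_0$-Lipschitz, with $\mu$ and $\mu+c$ convex. Then there are Lipschitz functions $g$, $v_\alpha$, $q_\alpha$ on $[0,1]$, with $g$ independent of $\alpha$, such that for every $\alpha\geq\alpha_0$:
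\begin{itemize}
\item[(i)] $c(\alpha)+v_\alpha+q_\alpha'=g$;
\item[(ii)] $v_\alpha$ is nonincreasing and vanishes on $[1/2,1]$;
\item[(iii)] $0\leq q_\alpha\leq\alpha\omega$, and $q_\alpha=\alpha\omega$ almost everywhere on $\{v_\alpha'\neq0\}$;
\item[(iv)] $q_\alpha+|q'_\alpha|\leq\delta$ on $[1/2,1]$;
\item[(v)] $\int_0^1v_\alpha\dd t=m_0(\alpha)+\mu(\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\sigma\in(0,\alpha_0)$ with $4\sigma b<\omega(1/2)$ and $\sigma(3n+3+5b^2)\leq\delta$. Set $\eps_0:=\sigma\min\{b/4,1/b\}$, and define $0<t_0<t_1<1/2$ by
\[
\omega(t_0)=\sigma b/4,\qquad\omega(t_1)=4\sigma b.
\]
The oscillations of $c$ and $\mu$ are at most $\eps_0b\leq\sigma$. Also $\mu\geq0$, since $\mu$ is convex and vanishes on $[b,+\infty)$.

\textbf{Step 1.} We define the datum. For $\beta\in[\sigma,2b]$ and $t\in[0,1]$, let
\[
M(\beta):=\frac\sigma2(3b-\beta)^2+\mu(\beta),\qquad
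\Phi(\beta,t):=\beta\omega(t)+c(\beta)t+M(\beta),\qquad
\Pi(t):=\min_{\beta\in[\sigma,2b]}\Phi(\beta,t).
\]
Since $tc+\mu=(1-t)\mu+t(\mu+c)$ is convex, $\Phi(\cdot,t)$ is strongly convex with constant $\sigma$. Let $\beta(t)$ be its minimizer. Adding the strong convexity inequalities at $t$ and $t'$ gives
\[
\sigma|\beta(t)-\beta(t')|\leq|\omega(t)-\omega(t')|+\eps_0|t-t'|,
\]
so $\beta(\cdot)$ is continuous, and Lipschitz on $[t_0,1]$. Moreover,
\[
\big|\partial_\beta\Phi(\beta,t)-\omega(t)+\sigma(3b-\beta)\big|\leq2\eps_0\leq\sigma b/2 .
\]
Thus $\Phi(\cdot,t)$ is decreasing for $t\leq t_0$ and increasing for $t\geq t_1$. It follows that $\beta(t)=2b$ on $[0,t_0]$ and $\beta(t)=\sigma$ on $[t_1,1]$. By continuity, for each $\alpha\in[\sigma,2b]$ there is $t_\alpha\in[t_0,t_1]$ with $\beta(t_\alpha)=\alpha$.

The function $\Pi$ is concave, being a minimum of concave functions. At its points of differentiability,
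\[
\Pi'(t)=\beta(t)\omega'(t)+c(\beta(t)).
\]
Hence $\Pi\in C^1((0,1])$, and $\Pi'$ is Lipschitz on $[t_0,1]$. Let $F$ equal $\Pi$ on $[t_0,1]$, and the tangent line of $\Pi$ at $t_0$ on $[0,t_0]$. Then $F$ is concave and $g:=F'$ is Lipschitz. As $\Pi=2b\omega+\sigma b^2/2$ on $[0,t_0]$ and $\omega-t\omega'=\omega/n$, we find
\[
F(0)=p_0:=\frac{\sigma b^2}2\Big(1+\frac1n\Big),
\]
which does not depend on $c$ or $\mu$.

\textbf{Step 2.} We compute the maximum of the lower obstacle
\[
\Psi_\alpha(t):=F(t)-c(\alpha)t-\alpha\omega(t).
\]
It is strictly convex on $[0,t_0]$, and $\Psi_\alpha(0)=p_0$. If $\alpha_0\leq\alpha\leq2b$, the definition of $\Pi$ gives $\Psi_\alpha\leq M(\alpha)$ on $[t_0,1]$, with equality at $t_\alpha$. Therefore $\max\Psi_\alpha=\max\{p_0,M(\alpha)\}$. If $\alpha\geq2b$, then $\Psi_\alpha\leq\Psi_{2b}$, and $M(2b)<p_0$ gives $\max\Psi_\alpha=p_0$. In both cases the maximum is attained at a point $t^*\in[0,t_1]$.

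For $\alpha\leq b$ we have $\frac\sigma2(3b-\alpha)^2>p_0$ and $\mu(\alpha)\geq0$, while $\mu(\alpha)=0$ for $\alpha\geq b$. Consequently, for all $\alpha\geq\alpha_0$,
\begin{equation}\label{eq:max}
\max_{[0,1]}\Psi_\alpha-p_0=m_0(\alpha)+\mu(\alpha),\qquad\text{where }\ m_0(\alpha):=\Big(\frac\sigma2(3b-\alpha)_+^2-p_0\Big)_+.
\end{equation}

\textbf{Step 3.} We define the string. Let $U_\alpha$ be the concave envelope of $\Psi_\alpha|_{[0,t^*]}$, continued on $[t^*,1]$ by the constant $\max\Psi_\alpha$. This is the least concave nondecreasing majorant of $\Psi_\alpha$. It is continuous, $U_\alpha(0)=p_0$, and it is affine on each component of the complement in $(0,1)$ of the contact set
\[
C_\alpha:=\{t\in(0,1):U_\alpha(t)=\Psi_\alpha(t)\}.
\]
A concave function cannot touch a strictly convex one from above at an interior point, so $C_\alpha\subset[t_0,1)$. On $C_\alpha$ the concave function $U_\alpha$ touches a $C^1$ function from above, so it is differentiable there, with $U_\alpha'=\Psi_\alpha'$. Hence $v_\alpha:=U_\alpha'$ is continuous, locally constant off $C_\alpha$, and equal on $C_\alpha$ to a function that is Lipschitz on $[t_0,1]$. It follows that $v_\alpha$ is Lipschitz. Property (ii) is clear, and (v) follows from \eqref{eq:max}. Now set
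\[
q_\alpha(t):=F(t)-c(\alpha)t-U_\alpha(t)=\alpha\omega(t)-\big(U_\alpha(t)-\Psi_\alpha(t)\big).
\]
The first expression gives (i). The second gives $q_\alpha\leq\alpha\omega$, with equality on $C_\alpha$. The function $F(t)-c(\alpha)t$ is a concave majorant of $\Psi_\alpha$. It is nondecreasing, because its derivative at $t=1$ is $\sigma(n-1)+c(\sigma)-c(\alpha)\geq0$. It therefore lies above $U_\alpha$, which gives $q_\alpha\geq0$ and proves (iii). Finally, on $[1/2,1]$,
\[
q_\alpha(t)=\sigma\omega(t)+\big(c(\sigma)-c(\alpha)\big)t+M(\sigma)-\max\Psi_\alpha .
\]
There we have $q_\alpha\leq\sigma(n+2+5b^2)$ and $|q_\alpha'|\leq\sigma(2n+1)$, and (iv) follows.
\end{proof}

We now lift the lemma to $\R^n$, for an arbitrary norm $\phi$.

\begin{proposition}\label{prop:bump}
Let $\alpha_0,b,\delta,\eps_0,m_0,c,\mu$ be as in Lemma~\ref{lem:string}. Let $y\in\R^n$, $r>0$, and $W:=y+2^{-1/n}rK$. There are a Lipschitz function $\bar g$ on $W$ and, for every $\alpha\geq\alpha_0$, a Lipschitz function $V_\alpha$ supported in $W$ and a Lipschitz field $\zeta_\alpha$ supported in $y+rK$, such that:
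\begin{itemize}
\item[(i)] on $W$, we have $c(\alpha)/r+V_\alpha-\Div\zeta_\alpha=\bar g$, $\ \phi^\circ(\zeta_\alpha)\leq\alpha$, and $\zeta_\alpha\cdot\nabla V_\alpha=\alpha\phi(\nabla V_\alpha)$;
\item[(ii)] outside $W$, we have $\phi^\circ(\zeta_\alpha)\leq\delta$ and $|\Div\zeta_\alpha|\leq2\delta/r$;
\item[(iii)] $\int V_\alpha\dd x=r^{n-1}|K|\,\big(m_0(\alpha)+\mu(\alpha)\big)$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $x':=(x-y)/r$ and $t:=\phi^\circ(x')^n$, so that $W=\{t\leq1/2\}$. Let $\tilde q_\alpha(t):=q_\alpha(t)\min\{1,2-2t\}$. For $t\leq1$, define
\[
\bar g(x):=\frac{g(t)}r,\qquad V_\alpha(x):=\frac{v_\alpha(t)}r,\qquad\zeta_\alpha(x):=-\frac{\tilde q_\alpha(t)}{nt}\,x',
\]
and extend $V_\alpha$ and $\zeta_\alpha$ by zero. Both are Lipschitz, since $v_\alpha(1)=\tilde q_\alpha(0)=\tilde q_\alpha(1)=0$. By \eqref{eq:dual},
\[
\Div\zeta_\alpha=-\frac{\tilde q_\alpha'(t)}r,\quad
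\phi^\circ(\zeta_\alpha)=\frac{\tilde q_\alpha(t)}{\omega(t)},\quad
\zeta_\alpha\cdot\nabla V_\alpha=\frac{\tilde q_\alpha(t)|v_\alpha'(t)|}{r^2},\quad
\phi(\nabla V_\alpha)=\frac{\omega(t)|v_\alpha'(t)|}{r^2}.
\]
Since $\omega\geq1$ on $[1/2,1]$ and $|\{t\leq s\}|=sr^n|K|$, all the claims follow from Lemma~\ref{lem:string}.
\end{proof}

\section{Proof of the sufficiency in Theorem \ref{thm:main}}\label{sect:suff}

Assume (C1)--(C3). Extend each $a_j$ to $[0,\alpha_0]$ by its value at $\alpha_0$, which preserves these conditions. Fix $b>\alpha_0$ such that all the supports lie in $[0,b)$, so that $a_j\in\Dcal_b$. Choose signs $\varsigma_j\in\{-1,1\}$ with $\varsigma_ja_j\geq0$, and let $d_j:=\dist(\cdot,\Gamma_j)$ and $d:=\dist(\cdot,\Gamma)$ be the Euclidean distances. We treat Theorems~\ref{thm:main} and~\ref{thm:aniso} together, with $\phi$ the Euclidean norm in the former. The geometry is used only through the next lemma.

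\begin{lemma}\label{lem:geom}
In the setting of either theorem, the following hold.
\begin{enumerate}
\item The set $\Omega\setminus\Gamma$ has finitely many connected components, each with Lipschitz boundary.
\item The gradient $\nabla d$ has bounded variation in a neighborhood of $\Gamma$.
\item There are Lipschitz fields $\xi_j\colon\R^n\to K$ and a field $e\in C_c^\infty(\R^n;\R^n)$ such that, for every $j$,
\[
\xi_j\cdot\nu_j=\varsigma_j\phi(\nu_j)\quad\Hcal^{n-1}\text{-a.e.\ on }\Gamma_j,\qquad\max_{\Gamma_j}\phi^\circ(\xi_j+e)<1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first Theorem~\ref{thm:main}. Near $x\in\Gamma$, the signed distances $y_1,\dots,y_k$ to the contours through $x$ can be completed to a $C^2$ system of coordinates. Call a cell the set of points of $\Omega\setminus\Gamma$ that lie in a given subfamily of the $E_j$ and in no other. Near $x$, each cell is empty or of the form $\{\pm y_1>0,\dots,\pm y_k>0\}$. So the cells are bounded open sets with Lipschitz boundary, which gives (1). Near $x$ we also have $d=\min_i|y_i|$, a difference of convex functions, which gives (2).

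For (3), extend $\varsigma_j\nu_j$ to a Lipschitz field on $\R^n$ and project it onto the unit ball to obtain $\xi_j$. By general position, for each $x\in\Gamma$ there is a vector having negative scalar product with $\xi_j(x)$ for all $j$ such that $x\in\Gamma_j$. A partition of unity yields a smooth $e$ with $e\cdot\xi_j<0$ on $\Gamma_j$ for all $j$. A small positive multiple of it satisfies $|\xi_j+e|<1$ on $\Gamma_j$.

In the setting of Theorem~\ref{thm:aniso}, (1) is clear, and (2) holds because the signed distance to a convex set is convex. If $\overline{E_j}=x_j+r_jK$, take $\xi_j(x):=-\varsigma_j(x-x_j)/\max\{r_j,\phi^\circ(x-x_j)\}$, and any smooth $e$ that is uniformly close to $-\xi_j$ on each $\Gamma_j$.
\end{proof}

We need two tools to manipulate fields in $\Xcal$. The first solves the divergence equation with linear decay at the boundary.

\begin{lemma}\label{lem:div}
Let $A$ be a bounded connected open set with Lipschitz boundary, and let $g\in L^\infty(A)$ have zero mean. There is $Y\in\Xcal$, vanishing outside $A$, such that
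\[
\Div Y=g\1_A\ \text{ in }\R^n,\qquad|Y|\leq C_A\|g\|_{L^\infty(A)}\dist(\cdot,\partial A).
\]
The constant $C_A$ is invariant under translations and dilations of $A$.
\end{lemma}

\begin{proof}
Write $d_A:=\dist(\cdot,\partial A)$. The improved Poincar\'e inequality \cite{BS,DD} states that
\[
\|v-v_A\|_{L^1(A)}\leq C_A\|d_A\nabla v\|_{L^1(A)}\qquad\text{for all }v\in C^\infty_c(\R^n),
\]
where $v_A$ is the mean of $v$ on $A$. It is invariant under translations and dilations. Hence $d_A\nabla v\mapsto-\int_Agv$ is a well defined linear functional of norm at most $C_A\|g\|_\infty$ on a subspace of $L^1(A;\R^n)$. By the Hahn--Banach theorem it is represented by some $H\in L^\infty(A;\R^n)$ with the same bound. Take $Y:=d_AH\1_A$.
\end{proof}

The second tool opens holes in a field, at the cost of an arbitrarily small increase of its size.

\begin{lemma}\label{lem:holes}
For every $\gamma>0$ there is $\rho\in(0,1/4)$ with the following property. Let $\Qcal$ be a finite family of disjoint open cubes $Q$ with side $h$ and centers $x_Q$. There are linear operators on $\Xcal$ and on $L^\infty(\R^n)$, both denoted by $\Theta^*$, such that for all $X\in\Xcal$, $g\in L^\infty(\R^n)$ and $Q\in\Qcal$:
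\begin{itemize}
\item[(i)] $\Theta^*X=X$ and $\Theta^*g=g$ outside the cubes, while $\Theta^*X=0$ and $\Theta^*g=0$ on $B(x_Q,\rho h)$;
\item[(ii)] $\|\phi^\circ(\Theta^*X)\|_{L^\infty(Q)}\leq(1+\gamma)\|\phi^\circ(X)\|_{L^\infty(Q)}$, $\ \|\Theta^*g\|_\infty\leq2\|g\|_\infty$, and $\int_Q\Theta^*g=\int_Qg$;
\item[(iii)] $\Div\Theta^*X=\Theta^*\Div X$;
\item[(iv)] if $g\in BV(\R^n)$, then $\Theta^*g\in BV(\R^n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma'\in(0,1)$. Using a slowly varying function of $\log s$, we find $\rho\in(0,1/4)$ and a smooth nondecreasing $\lambda\colon[0,+\infty)\to[0,1]$ that vanishes exactly on $[0,\rho]$, equals $1$ on $[1/4,+\infty)$, and satisfies $s\lambda'(s)\leq\gamma'$. Define
\[
\Theta(x):=x_Q+\lambda(s)(x-x_Q)\quad\text{for }x\in Q,\qquad s:=|x-x_Q|/h,
\]
and $\Theta(x):=x$ elsewhere. This map is smooth. It collapses $\overline B(x_Q,\rho h)$ to $x_Q$, and maps the rest of $Q$ diffeomorphically onto $Q\setminus\{x_Q\}$. If $P_x$ is the orthogonal projection onto $(x-x_Q)^\perp$, then on $Q$
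\[
\det D\Theta=\lambda^{n-1}(\lambda+s\lambda')\in[0,2],\qquad\adj D\Theta=\lambda^{n-1}I+s\lambda'\lambda^{n-2}P_x .
\]
Both vanish on the collapsed balls. Set $\Theta^*X:=(\adj D\Theta)\,X\circ\Theta$ and $\Theta^*g:=(\det D\Theta)\,g\circ\Theta$, with the value zero on those balls. Then (i) holds, and so does (ii) if $\gamma'$ is small in terms of $\gamma$ and $\phi$.

For smooth $X$, (iii) is Piola's identity. The general case follows by mollification and dominated convergence, because outside the collapsed balls the preimage of a null set is null. Similarly, (iv) follows by mollification from the estimate
\[
\int|\nabla\Theta^*g|\leq\|g\|_\infty\int|\nabla\det D\Theta|+\|D\Theta\|_\infty\int|\nabla g|,
\]
which holds for smooth $g$ by a change of variables.
\end{proof}

We can now calibrate the cartoons in such a way that the datum is independent of $\alpha$ near the contours.

\begin{proposition}\label{prop:near}
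There exist $\tau>0$, a function $f_0\in BV(\R^n)\cap L^\infty(\R^n)$ with compact support in $\Omega$, a compact set $\Sigma\subset\Omega\setminus\Gamma$, bounded functions $G_1,\dots,G_{2N}$ supported in $\Sigma$, and $c_1,\dots,c_{2N}\in\Dcal_b$ with $c_j=a_j$ for $j\leq N$, such that the following holds. For every $\alpha\geq\alpha_0$ there is $X_\alpha\in\Xcal$, with support in $\Omega$, satisfying
\begin{gather}
\phi^\circ(X_\alpha)\leq\alpha\max\{1/2,\,1-d/\tau\},\label{eq:X1}\\
-\int w_\alpha\Div X_\alpha\dd x\geq\alpha\,TV_\phi(w_\alpha),\label{eq:X2}\\
w_\alpha-\Div X_\alpha=f_0+\sum_{i=1}^{2N}c_i(\alpha)G_i.\label{eq:X3}
\end{gather}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We start with a naive calibration. Choose $\tau>0$ and $\kappa\in(0,1)$ such that $\{d\leq\tau\}\subset\Omega$, the sets $\{d_i\leq\tau\}$ and $\{d_j\leq\tau\}$ are disjoint whenever $\Gamma_i$ and $\Gamma_j$ are, and
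\begin{equation}\label{eq:kappa}
\phi^\circ(\xi_j+e)\leq1-\kappa\quad\text{on }\{d_j\leq\tau\}.
\end{equation}
By (C3), there are smooth $\chi_j\colon[0,+\infty)\to[0,1]$, supported in $[0,b)$ and equal to $1$ on $\supp a_j$, such that $\chi_i\chi_j=0$ whenever $i\neq j$ and $\Gamma_i\cap\Gamma_j\neq\emptyset$. Set
\[
\bar\xi_j:=(1-d_j/\tau)_+\,\xi_j,\qquad Z_\alpha:=\alpha\sum_{j=1}^N\chi_j(\alpha)\bar\xi_j .
\]
For each $(x,\alpha)$ at most one term of this sum is nonzero. If $a_j(\alpha)\neq0$, then $Z_\alpha=\alpha\xi_j$ on $\Gamma_j$. We can write
\[
w_\alpha-\Div Z_\alpha=\sum_{i=1}^{2N}c_i(\alpha)g_i,
\]
where $c_j:=a_j$, $g_j:=\1_{E_j}$, $c_{N+j}(\alpha):=\alpha\chi_j(\alpha)$ and $g_{N+j}:=-\Div\bar\xi_j$.

\textbf{Step 2.} We correct it near $\Gamma$. In each component $A$ of $\Omega\setminus\Gamma$, fix a closed ball, and add a constant to $g_i$ on that ball so as to obtain zero mean on $A$. Applying Lemma~\ref{lem:div} and summing over the components, we get $Y_i\in\Xcal$ with $|Y_i|\leq Cd$ and $\Div Y_i=g_i$ in a neighborhood of $\Gamma$. As the $c_i$ are bounded, there is $L>0$ such that
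\begin{equation}\label{eq:L}
\phi^\circ\Big(\sum_ic_i(\alpha)Y_i\Big)\leq\kappa Ld\qquad\text{for all }\alpha.
\end{equation}
Choose $\tau'\in(0,\tau)$ such that $\nabla d$ has bounded variation in $\{d<\tau'\}$ and $L\tau'(2+\sup\phi^\circ(e))\leq\alpha_0/2$. Let $\eta\in C_c^\infty(\{d<\tau'\};[0,1])$ equal $1$ near $\Gamma$, and define
\[
X_\alpha:=Z_\alpha+\eta\sum_ic_i(\alpha)Y_i+L\eta\, d\,e.
\]
The last term does not depend on $\alpha$. Its role is to make room for the second one. Identity \eqref{eq:X3} holds with
\[
f_0:=-L\Div(\eta\,d\,e),\qquad G_i:=g_i-\Div(\eta Y_i).
\]
Here $f_0$ has the stated properties, and each $G_i$ is bounded and vanishes near $\Gamma$ and outside a compact subset of $\Omega$.

\textbf{Step 3.} We prove \eqref{eq:X1}. Fix $x$ and $\alpha$, and let $s:=L\eta(x)d(x)\leq L\tau'$. We have $Z_\alpha(x)=\theta\xi_j(x)$ for some $j$, with $0\leq\theta\leq\alpha(1-d(x)/\tau)_+$, and with $d_j(x)<\tau$ if $\theta>0$. If $\theta>s$, we write
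\[
X_\alpha=(\theta-s)\xi_j+s(\xi_j+e)+\eta\sum_ic_i(\alpha)Y_i
\]
at $x$. Then \eqref{eq:kappa} and \eqref{eq:L} give $\phi^\circ(X_\alpha)\leq(\theta-s)+(1-\kappa)s+\kappa s=\theta$. If $\theta\leq s$, then $\phi^\circ(X_\alpha)\leq s(2+\phi^\circ(e))\leq\alpha/2$.

\textbf{Step 4.} We prove \eqref{eq:X2}. The field $X_\alpha-Z_\alpha\in\Xcal$ is bounded by $Cd_j$. Testing its divergence with the Lipschitz function $\min\{d_j/\eps,1\}\1_{E_j}$ and letting $\eps\to0$, we get $\int_{E_j}\Div(X_\alpha-Z_\alpha)=0$. The divergence theorem for the Lipschitz field $Z_\alpha$ then yields
\[
-\int w_\alpha\Div X_\alpha\dd x=\sum_ja_j(\alpha)\int_{\Gamma_j}Z_\alpha\cdot\nu_j\dd\Hcal^{n-1}
=\alpha\sum_j|a_j(\alpha)|\,TV_\phi(\1_{E_j})\geq\alpha\,TV_\phi(w_\alpha).\qedhere
\]
\end{proof}

It remains to get rid of the sum in \eqref{eq:X3}.

\begin{proof}[Proof of the sufficiency in Theorem~\ref{thm:main}, and of Theorem~\ref{thm:aniso}]
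Let $\eps>0$ be the desired bound on $|S|$.

\textbf{Step 1.} We fix the geometry. Choose $d_0>0$ with $\dist(\Sigma,\Gamma\cup\partial\Omega)\geq2d_0$. Set $\gamma:=\frac12\min\{1/2,d_0/\tau\}$, and let $\rho$ be given by Lemma~\ref{lem:holes}. Choose points $y^\pm$ and $\ell>0$ such that $y^++\ell K$ and $y^-+\ell K$ are disjoint subsets of $B(0,\rho)$, and $\ell^n|K||\Omega|<\eps$. The set
\[
A_0:=(-\tfrac12,\tfrac12)^n\setminus\big((y^++2^{-1/n}\ell K)\cup(y^-+2^{-1/n}\ell K)\big)
\]
has Lipschitz boundary, and it is connected because $n\geq2$.

Two small parameters remain to be chosen: first $\delta>0$, and then $h\in(0,d_0/\sqrt n)$. Below, $C$ denotes constants independent of $\delta$, $h$, $\alpha$ and the cube under consideration.

Let $\Qcal$ be the family of open cubes of the grid $h\mathbb Z^n$ whose closures meet $\Sigma$. They lie in $\Omega$, at distance at least $d_0$ from $\Gamma\cup\partial\Omega$. On each $Q\in\Qcal$, the function $w_\alpha$ equals a constant $c_Q(\alpha)$, where $c_Q$ is the sum of some of the $a_j$. Put $r:=\ell h$ and
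\[
y_Q^\pm:=x_Q+hy^\pm,\qquad W_Q^\pm:=y_Q^\pm+2^{-1/n}rK,\qquad A_Q:=x_Q+hA_0=Q\setminus(W_Q^+\cup W_Q^-).
\]
Let $S$ be the union of all the sets $W^\pm_Q$. It is a compact subset of $\Omega\setminus\Gamma$, and $|S|\leq\ell^n|K||\Omega|<\eps$.

\textbf{Step 2.} We open the holes. By \eqref{eq:X1} and Lemma~\ref{lem:holes},
\begin{equation}\label{eq:slack}
\phi^\circ(\Theta^*X_\alpha)\leq(1+\gamma)(1-2\gamma)\alpha\leq(1-\gamma)\alpha\quad\text{on every }Q\in\Qcal.
\end{equation}
Applying $\Theta^*$ to \eqref{eq:X3}, we obtain
\begin{equation}\label{eq:H}
w_\alpha-\Div\Theta^*X_\alpha=\Theta^*f_0+H_\alpha,\qquad H_\alpha:=w_\alpha-\Theta^*w_\alpha+\sum_ic_i(\alpha)\Theta^*G_i.
\end{equation}
The function $H_\alpha$ vanishes outside the cubes, equals $c_Q(\alpha)$ on $B(x_Q,\rho h)$, and satisfies $|H_\alpha|\leq C$. Its integral over $Q$ is
\[
m_Q(\alpha):=\sum_ic_i(\alpha)\int_QG_i\dd x.
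\]

\textbf{Step 3.} We insert the bumps. Let $C_1:=\ell+\max_i\|G_i\|_\infty/(\ell^{n-1}|K|)$, and define functions in $\Dcal_b$ by
\[
\mu_Q^+:=C_1h\sum_i\Lambda_{c_i},\qquad\mu_Q^-:=\mu_Q^++\frac{m_Q}{r^{n-1}|K|}.
\]
Since $|\int_QG_i|\leq h^n\|G_i\|_\infty$, each of the four functions $\mu_Q^+$, $\mu_Q^++rc_Q$, $\mu_Q^-$ and $\mu_Q^--rc_Q$ has the form
\[
C_1h\sum_i(\Lambda_{c_i}+\theta_ic_i)\qquad\text{with }|\theta_i|\leq1.
\]
By \eqref{eq:control} they are convex. The Lipschitz constants of $\mu_Q^\pm$ and $rc_Q$ are at most $Ch$. So, once $h$ is small in terms of $\delta$, we may apply Proposition~\ref{prop:bump} with center $y_Q^\pm$, radius $r$, and $(c,\mu)=(\pm rc_Q,\mu_Q^\pm)$. Denote the resulting objects by $\bar g_Q^\pm$, $V^\pm_{Q,\alpha}$ and $\zeta^\pm_{Q,\alpha}$, and set
\[
V_\alpha:=\sum_Q(V_{Q,\alpha}^+-V_{Q,\alpha}^-),\qquad\zeta_\alpha:=\sum_Q(\zeta_{Q,\alpha}^+-\zeta_{Q,\alpha}^-),\qquad R_\alpha:=H_\alpha+V_\alpha-\Div\zeta_\alpha .
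\]
The sets $y_Q^\pm+rK$ are pairwise disjoint and contained in the balls where $H_\alpha=c_Q(\alpha)$. Therefore
\begin{equation}\label{eq:R}
R_\alpha=\pm\bar g_Q^\pm\ \text{ on }W_Q^\pm,\qquad|R_\alpha|\leq C(1+\delta/h)\ \text{ on }A_Q,
\end{equation}
and $R_\alpha=0$ outside the cubes. In the integral over $Q$, the divergence contributes nothing and the two copies of $m_0$ cancel:
\begin{equation}\label{eq:balance}
\int_QR_\alpha\dd x=m_Q(\alpha)+r^{n-1}|K|\big(\mu_Q^+(\alpha)-\mu_Q^-(\alpha)\big)=0.
\end{equation}

\textbf{Step 4.} We remove the remaining error. By \eqref{eq:R} and \eqref{eq:balance}, the mean $k_Q$ of $R_\alpha$ over $A_Q$ does not depend on $\alpha$. Lemma~\ref{lem:div} provides $T_{Q,\alpha}\in\Xcal$, vanishing outside $A_Q$, with
\[
\Div T_{Q,\alpha}=(R_\alpha-k_Q)\1_{A_Q},\qquad\phi^\circ(T_{Q,\alpha})\leq C(h+\delta).
\]
Define
\[
\hat u_\alpha:=w_\alpha+V_\alpha,\qquad z_\alpha:=\Theta^*X_\alpha+\zeta_\alpha+\sum_QT_{Q,\alpha}.
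\]
Then $z_\alpha\in\Xcal$ has support in $\Omega$. By \eqref{eq:H} and \eqref{eq:R},
\[
\hat u_\alpha-\Div z_\alpha=f:=\Theta^*f_0+\sum_Q\Big(\bar g_Q^+\1_{W_Q^+}-\bar g_Q^-\1_{W_Q^-}+k_Q\1_{A_Q}\Big).
\]
The function $f$ is bounded, has bounded variation and compact support in $\Omega$, and is independent of $\alpha$.

\textbf{Step 5.} We verify the assumptions of Lemma~\ref{lem:cert}. Outside the cubes $z_\alpha=X_\alpha$, and on $W_Q^\pm$ we have $z_\alpha=\pm\zeta_{Q,\alpha}^\pm$. In both cases $\phi^\circ(z_\alpha)\leq\alpha$. On $A_Q$, \eqref{eq:slack} gives
\[
\phi^\circ(z_\alpha)\leq(1-\gamma)\alpha+\delta+C(h+\delta).
\]
We now fix $\delta$, and then $h$, so small that Step~3 applies and $\delta+C(h+\delta)\leq\gamma\alpha_0$. Then $\phi^\circ(z_\alpha)\leq\alpha$ everywhere, for all $\alpha\geq\alpha_0$.

The function $w_\alpha$ is locally constant in a neighborhood of the support of $z_\alpha-X_\alpha$. Hence $\int w_\alpha\Div(z_\alpha-X_\alpha)=0$. Using \eqref{eq:X2} and Proposition~\ref{prop:bump}(i), we get
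\[
-\int\hat u_\alpha\Div z_\alpha=-\int w_\alpha\Div X_\alpha+\int_Sz_\alpha\cdot\nabla V_\alpha\geq\alpha\,TV_\phi(w_\alpha)+\alpha\,TV_\phi(V_\alpha)\geq\alpha\,TV_\phi(\hat u_\alpha).
\]
Thus $\hat u_\alpha$ is the solution $u_\alpha$ for the datum $f$, and $u_\alpha-w_\alpha=V_\alpha$ is Lipschitz and supported in $S$. The description of the jumps follows, since the contours with $a_j(\alpha)\neq0$ are pairwise disjoint.
\end{proof}

\section{Proof of the necessity in Theorem \ref{thm:main}}\label{sect:nec}

In this section $\phi$ is the Euclidean norm and $f\in L^\infty(\Omega)$. We recall some standard facts (see \cite{CCCNP}). By the comparison principle, $f\mapsto u_\alpha$ is nonexpansive in $L^\infty$, and $\|u_\alpha\|_\infty\leq\|f\|_\infty$. The solution is constant for large $\alpha$ \cite[Proposition~3.6]{Jal2}. It is characterized by the fact that $p_\alpha:=(f-u_\alpha)/\alpha$ satisfies
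\begin{equation}\label{eq:p}
\int_\Omega p_\alpha v\dd x\leq TV(v)\quad\text{for all }v\in BV(\Omega)\cap L^2(\Omega),\quad\text{with equality for }v=u_\alpha.
\end{equation}
In particular, $u_\beta$ is also the solution with parameter $\alpha$ for the datum $f-(\beta-\alpha)p_\beta$. This gives
\begin{equation}\label{eq:lip}
\|u_\alpha-u_\beta\|_\infty\leq2\|f\|_\infty\frac{|\beta-\alpha|}\beta .
\end{equation}
Finally, if $f$ also has bounded variation, then by \cite[Theorem~3.1]{CL}
\begin{equation}\label{eq:CL}
(u_\alpha^+-u_\alpha^-)^2\leq(u_\alpha^+-u_\alpha^-)(f^+-f^-)\qquad\Hcal^{n-1}\text{-a.e.\ on }J_{u_\alpha},
\end{equation}
where the traces of $u_\alpha$ and $f$ are taken with the same orientation.

The regularity in (C1) comes from the following property of plateaus. The idea of recovering the position of a kink of a convex function from two partial Legendre transforms goes back to Zaj\'\i\v cek \cite{Zaj}.

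\begin{proposition}\label{prop:dc}
Let $A\subset\Omega$ have positive measure, and assume that, for every $\alpha\geq\alpha_0$, the solution $u_\alpha$ equals a constant $c(\alpha)$ on $A$. Then $c$ is the restriction of a difference of two convex functions on $(0,+\infty)$.
\end{proposition}

\begin{proof}
We first claim that
\begin{equation}\label{eq:V}
\mathcal V(\alpha,t):=\int_\Omega(u_\alpha-t)_+\dd x=\sup_{E\subset\Omega}\Big\{\int_E(f-t)\dd x-\alpha\Per(E)\Big\}.
\end{equation}
By \eqref{eq:p}, the expression in braces is at most $\int_E(u_\alpha-t)\leq\mathcal V(\alpha,t)$. The equality case in \eqref{eq:p} and the coarea formula give $\int_{\{u_\alpha>t\}}p_\alpha=\Per(\{u_\alpha>t\})$ for almost every $t$, and \eqref{eq:V} holds for those $t$. Both sides are Lipschitz in $t$, so the claim follows.

By \eqref{eq:V}, $\mathcal V$ is jointly convex on $(0,+\infty)\times\R$. Hence, for each $s\in[0,|\Omega|]$, the finite function
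\[
\mathcal G_s(\alpha):=\inf_{t\in\R}\{\mathcal V(\alpha,t)+st\}
\]
is convex. For $\alpha\geq\alpha_0$, the infimum is attained at $t=c(\alpha)$ whenever
\[
|\{u_\alpha>c(\alpha)\}|\leq s\leq|\{u_\alpha\geq c(\alpha)\}|,
\]
and this interval has length at least $|A|$. Fix an integer $k\geq2|\Omega|/|A|$, and let $s_i:=i|\Omega|/k$. The interval contains two consecutive points $s_i,s_{i+1}$, and so
\[
c(\alpha)\in\{F_0(\alpha),\dots,F_{k-1}(\alpha)\},\qquad F_i:=\frac{\mathcal G_{s_{i+1}}-\mathcal G_{s_i}}{s_{i+1}-s_i}.
\]
Extend $c$ to $(0,\alpha_0)$ by one of the $F_i$ that agree with it at $\alpha_0$. By \eqref{eq:lip} the extension is continuous. We conclude by the mixing lemma \cite[Lemma~4.8]{VZ}: on an open interval, a continuous selection from finitely many differences of convex functions is a difference of convex functions.
\end{proof}

\begin{proof}[Proof of the necessity in Theorem~\ref{thm:main}]
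Let $f$ and $S$ be as in Definition~\ref{def:real}. By general position, $\Hcal^{n-1}$-almost every point of $\Gamma_j$ lies on no other contour. In a small ball around such a point, independent of $\alpha$, the solution $u_\alpha$ is constant on either side of $\Gamma_j$, and the two values differ by $a_j(\alpha)$.

\textbf{Step 1.} By Proposition~\ref{prop:dc}, $a_j$ is the restriction of a difference of convex functions on $(0,+\infty)$. It vanishes for large $\alpha$, because $u_\alpha$ is then constant. This proves (C1).

\textbf{Step 2.} If $a_j(\alpha)\neq0$, then by \eqref{eq:CL} the jump of $f$ has the sign of $a_j(\alpha)$ almost everywhere on $\Gamma_j$. This proves (C2).

\textbf{Step 3.} We prove (C3). With $V_\alpha:=u_\alpha-w_\alpha$, we have
\[
TV(u_\alpha)=\sum_j|a_j(\alpha)|\Per(E_j)+TV(V_\alpha).
\]
Let $\tilde E_j:=E_j$ if $a_j\geq0$, and $\tilde E_j:=\Omega\setminus E_j$ otherwise. Apply \eqref{eq:p} to each term of $u_\alpha=\sum_ja_j(\alpha)\1_{E_j}+V_\alpha$. As equality holds for the sum, it holds for each term. Since $\int_\Omega p_\alpha=0$, we obtain
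\begin{equation}\label{eq:cal}
\int_{\tilde E_j}p_\alpha\dd x=\Per(\tilde E_j)
\end{equation}
whenever $a_j(\alpha)\neq0$. By \eqref{eq:lip}, this extends to all $\alpha\in\supp a_j$.

Suppose that $i\neq j$, $\alpha\in\supp a_i\cap\supp a_j$ and $x\in\Gamma_i\cap\Gamma_j$. Let $E:=\tilde E_i\cap\tilde E_j$ and $E':=\tilde E_i\cup\tilde E_j$. By \eqref{eq:cal},
\[
\Per(E)+\Per(E')\leq\Per(\tilde E_i)+\Per(\tilde E_j)=\int_Ep_\alpha\dd x+\int_{E'}p_\alpha\dd x.
\]
Together with \eqref{eq:p}, this gives $\Per(E)=\int_Ep_\alpha$, and then
\[
\Per(E)\leq\Per(B)+\|p_\alpha\|_\infty|E\triangle B|\qquad\text{for every measurable }B\subset\Omega.
\]
Blow-ups of such sets at boundary points in $\Omega$ are perimeter minimizing cones \cite[Theorem~28.6]{Mag}. However, the blow-up of $E$ at $x$ is the intersection of two half-spaces with linearly independent normals. This wedge is not minimizing, since the first variation of its perimeter does not vanish along its edge. The contradiction proves (C3).
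\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (1), apply Theorem~\ref{thm:main} with threshold $\alpha_1$ and smooth functions $a_j\geq0$ that have disjoint compact supports and satisfy $a_j(\alpha_j)=1$.

For (2), the limit of the essential oscillation of $u_\alpha$ at a point is continuous in $\alpha$ by \eqref{eq:lip}, and vanishes for large $\alpha$. So the condition is necessary. Conversely, take pairwise disjoint small spheres $\Gamma_j\ni x_j$, and smooth $a_j\geq0$ with $\{a_j>0\}=O_j$.

For (3), approximate the compact set by finitely many points $(x_j,\beta_j)\in\Omega\times[\alpha_0,+\infty)$ with distinct $x_j$. Let $E_j$ be a small ball around $x_j$, and let $a_j\geq0$ be smooth, positive at $\beta_j$, and supported close to $\beta_j$.
\end{proof}

\section{Vector-valued signals: proof of Theorem \ref{thm:vector}}\label{sect:vec}

We work in a two-dimensional subspace of $\R^m$, identified with $\mathbb C$. As in Lemma~\ref{lem:cert}, a function $u\in BV((0,1);\R^m)$ is the minimizer with parameter $\alpha$ if there is a Lipschitz $z$ such that
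\begin{equation}\label{eq:cert1d}
u=f+z',\qquad z(0)=z(1)=0,\qquad|z|\leq\alpha,\qquad\int z\cdot\dd Du=\alpha|Du|(0,1).
\end{equation}
Away from the endpoints we will keep $z$ on the circle of radius $\alpha$, and steer its angle.

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
\textbf{Step 1.} Consider the system, with state $(\theta,\dot\theta)\in\R^{2N}$ and one scalar control $g$,
\begin{equation}\label{eq:pend}
\alpha_k\ddot\theta_k=\sin\theta_k-g\cos\theta_k,\qquad k=1,\dots,N.
\end{equation}
In the variables $y_k^\pm:=\dot\theta_k\pm\alpha_k^{-1/2}\theta_k$, its linearization at the origin reads $\dot y_k^\pm=\pm\alpha_k^{-1/2}y_k^\pm-g/\alpha_k$. The $2N$ eigenvalues are distinct and the control acts on every mode. By the Vandermonde determinant, Kalman's rank condition holds.

The linear test for local controllability \cite[Theorem~3.8]{Cor} then gives the following. For every $\eps>0$ there is $\eps'\in(0,\eps)$ such that any state of norm less than $\eps'$ can be driven to any other such state in time $\eps$, by a measurable control with $|g|\leq\eps$. By Gronwall's inequality we can fix $\eps$ so small that, along all these trajectories,
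\begin{equation}\label{eq:pos}
\cos\theta_k+g\sin\theta_k-\alpha_k\dot\theta_k^2>0\qquad\text{for all }k.
\end{equation}

\textbf{Step 2.} Let $R$ be large, and put $\vartheta_{jk}:=\arcsin(a_{jk}/\sqrt R)$. On the window $I_j:=[x_j-\eps/R,\,x_j+\eps/R]$ we use the time $s=R(x-x_j)$. For $s\in[-\eps,0]$, we drive \eqref{eq:pend} from the origin to the state
\[
\theta_k=\vartheta_{jk},\qquad\dot\theta_k=0.
\]
For $s\in[0,\eps]$, we drive it back to the origin, starting from
\[
\theta_k=\vartheta_{jk},\qquad\dot\theta_k=-\frac{\cos\vartheta_{jk}}{\alpha_k\sqrt R}.
\]
Both are possible for large $R$. We regard $g$ and $\theta_k$ as functions of $x$, equal to zero outside the windows, and keep the dot for derivatives in $s$. Let $\ell_k:=\sqrt{2\alpha_k}/R$. For large $R$, the windows and the intervals $[0,\ell_N]$ and $[1-\ell_N,1]$ are pairwise disjoint. Define $f$, up to a constant, by
\[
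Df:=R^2(1+ig)\dd x+i\sqrt R\sum_j\delta_{x_j},
\]
and set
\[
z_k(x):=\alpha_ke^{i\theta_k(x)}-\frac{R^2}2\big(\ell_k-\min\{x,1-x\}\big)_+^2,\qquad u_k:=f+z_k'.
\]

\textbf{Step 3.} The function $z_k$ is Lipschitz, vanishes at $0$ and $1$, and satisfies $|z_k|\leq\alpha_k$. On $(0,\ell_k]\cup[1-\ell_k,1)$ we have $Du_k=0$. On $(\ell_k,1-\ell_k)$ we have $z_k=\alpha_ke^{i\theta_k}$. There, the imaginary part of $e^{-i\theta_k}Du_k$ vanishes, by \eqref{eq:pend} and by the choice of the jumps of $\dot\theta_k$. What is left is
\[
e^{-i\theta_k}Du_k=R^2\big(\cos\theta_k+g\sin\theta_k-\alpha_k\dot\theta_k^2\big)\dd x+\sum_ja_{jk}\delta_{x_j}.
\]
By \eqref{eq:pos} this is a nonnegative measure, so \eqref{eq:cert1d} holds. Thus $u_k$ is the minimizer with parameter $\alpha_k$, and the last formula shows that it has exactly the required jumps.
\end{proof}

\end{document}
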